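\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Xf}{X_{\mathrm f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\newcommand{\pf}[1]{\bigskip\noindent\underline{\textit{Proof of} #1.}\par\smallskip\noindent}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{Convex Cones that Represent the Wasserstein Space for Every Base Measure: a Converse to Brenier's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected statistical methods represent distributions on the real line by a convex set of transport maps, which holds one map per distribution whatever the base measure. We study all convex sets of $\R^d$-valued maps with this property, for every $d$. Uniqueness is required for each base measure that is absolutely continuous with respect to a fixed probability. No cost, monotonicity or smoothness is assumed. We show that such a set is a limit of quadratic optimal transport on finitely supported targets, for almost every choice of the support. When the set represents the whole $2$-Wasserstein space homeomorphically, we classify it exactly: it is a cone of Brenier maps, a cone of inverse Gauss transports in a generalized sense, or an ordered stack of the two. For $d\ge2$ and a source in $\R^d$, translation invariance leaves only Brenier maps, up to a linear change of variables. The cones of Gauss type are defined by two-point inequalities, and their maps onto finitely supported targets are found greedily. Both results rest on a classification of the multivariate rankings that have convex cells and are consistent under deletion of observations.
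\end{abstract}

\section{Introduction}

Many data sets consist of probability distributions, and the Wasserstein metric is a standard way to compare them. On the real line the analysis of such data is well developed, because quantile functions identify the Wasserstein space with a closed convex cone in a Hilbert space.

\citet{PB} build their \emph{projected} PCA and regression on this identification. They run a linear method in the Hilbert space and return to the cone by metric projection. Three facts stand behind the construction: the transport maps form a convex set, each distribution has exactly one representative, and the same maps serve for every absolutely continuous base measure. Their paper ends by asking for an extension to $\R^d$. It names three obstacles, namely the loss of isometry, the lack of a simple description of the cone, and the cost of computing the maps.

These obstacles are stated for optimal maps, whereas the projected methods are defined on an abstract cone. In this work we ask which families of $\R^d$-valued maps have the three properties above. In particular, we ask whether convexity and uniqueness alone force optimal transport.

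\subsection{Previous work on convex representations of distributions}

The cone of quantile functions underlies geodesic PCA \citep{Bigot,Cazelles,CW} and Wasserstein regression \citep{Chen}. In $\R^d$ it is usually replaced by the cone of gradients of convex functions, for which \citet{Brenier} and \citet{McCann} proved existence and uniqueness. \citet{Gigli} found the exact class of admissible base measures. This cone is the basis of linearized optimal transport and log PCA \citep{Wang,Merigot,Xu}, and of multivariate quantiles and ranks \citep{CGHH,Hallin,Deb}.

Other convex families are known. The triangular Knothe--Rosenblatt maps are limits of optimal maps for degenerating costs \citep{CGS}; see \citet{DeLara} for a recent comparison of transport constructions. \citet{BK} introduced the \emph{Gauss transport}, which sends the boundaries of nested convex bodies to concentric spheres through their normals. They proved existence and uniqueness between positive densities on a convex body and on a ball, again by a limit of optimal maps. Its inverse is given by gradients of support functions \citep{Kolesnikov}.

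Each of these works starts from a given family. In the opposite direction, \citet{EGH} derive maximal correlation from axioms on a real-valued risk measure, so that a numerical criterion is part of their hypotheses. Deriving linear scores from the convexity of decision regions is a classical idea in social choice and decision theory \citep{Young,GS}, and our first step is of that kind. We are not aware of a published classification of convex families of transport maps.

\subsection{Contribution and outline}

We prove three theorems, each valid in every dimension.

First, we consider rules that sort finitely many points of $\R^d$. If the sorted samples form a closed convex set, and remain sorted when points are deleted, the rule is a limit of optimal transport rankings. The converse also holds (Theorem~\ref{thm:rank}).

Second, we consider convex sets of maps that reach every finitely supported target and in which uniqueness holds for every base measure. With no continuity assumption, their maps onto generic finite supports are limits of optimal maps, along one sequence of changes of the source variable (Theorem~\ref{thm:limit}). For such targets, the limit theorems of \citet{CGS} and \citet{BK} thus have a counterpart for every convex family.

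Third, we add the requirement that the set be homeomorphic to $\W(\R^d)$ through the pushforward, and obtain a complete list (Theorem~\ref{thm:main}). The source is divided into ordered layers. On layers of positive mass the maps are gradients of convex functions, and on the others they are gradients of support functions of nested convex sets. The sufficiency part extends existence and uniqueness of the inverse Gauss transport to every target in $\W(\R^d)$, and shows that it depends continuously on the target.

Section~\ref{sec:prelim} gives the definitions. Sections~\ref{sec:rank}, \ref{sec:limit} and \ref{sec:stable} present the three theorems, and Section~\ref{sec:compare} draws the consequences for projected methods. Section~\ref{sec:disc} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Optimal maps and cyclic monotonicity}

Let $\W(\R^d)$ be the space of probabilities on $\R^d$ with finite second moment, with the $2$-Wasserstein metric $W_2$. We write $T\#\mu$ for the pushforward, $L_2^\mu$ for the square integrable $\R^d$-valued maps, $\partial\phi$ and $\phi^*$ for the subdifferential and the conjugate of a convex function, and $h_K$ for the support function of a set $K$. Convex functions are proper and lower semicontinuous.

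A set $G\subset\R^d\times\R^d$ is \emph{cyclically monotone} if $\sum_{i=1}^k\ip{x_i}{y_i-y_{i+1}}\ge0$ for all $k$ and all $(x_i,y_i)\in G$, with $y_{k+1}=y_1$. We use three published facts.
\begin{itemize}
\item A nonempty cyclically monotone $G$ lies in the graph of $\partial\phi$, where $\phi$ is a supremum of affine functions whose slopes are second coordinates of points of $G$ \citep[Theorem 24.8 and its proof]{Rock}.
\item Any two probabilities on $\R^d$ have a coupling with cyclically monotone support \citep{McCann}.
\item If the first one has a density, this coupling is unique and is induced by the gradient of a convex function, called the optimal map \citep{Brenier,McCann}.
\end{itemize}

\subsection{Convex transport classes}

Fix a standard Borel probability space $(\Omega,P)$. It carries no geometry, and maps on it are identified when they agree $P$-a.e. A \emph{base measure} is any probability $\mu\ll P$.

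\begin{defi}\label{def:class}
A set $X$ of measurable maps $\Omega\to\R^d$ is a \emph{convex transport class} if:
\begin{itemize}
\item[(C1)] $X$ is convex;
\item[(C2)] for each base measure $\mu$ equivalent to $P$ and each finitely supported probability $\nu$, some $T\in X$ satisfies $T\#\mu=\nu$;
\item[(C3)] for each base measure $\mu$, any $T,T'\in X$ with $T\#\mu=T'\#\mu$ agree $\mu$-a.e.
\end{itemize}
It is \emph{stable} if $X\subset L_2^P$ and $T\mapsto T\#P$ is a homeomorphism of $X$ onto $\W(\R^d)$.
\end{defi}

The nondecreasing functions in $L_2([0,1])$ form a stable class. We denote by $\Xf$ the set of elements of $X$ with finitely many values.

\begin{rmk}\label{rmk:closed}
A stable class is closed. Indeed, if $T_n\in X$ and $T_n\to T$, the laws converge, so $T_n$ converges to the representative of $T\#P$. Hence the metric projection $\Pi_X$ exists. Also, $\Xf$ is dense in $X$, since finitely supported laws are dense in $\W(\R^d)$.
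\end{rmk}

\section{Convex Rankings of a Finite Sample}\label{sec:rank}

Let $I$ be a finite set of ranks. For $S\subset I$, $y\in(\R^d)^S$ and a permutation $\sigma$ of $S$, put $y^\sigma=(y_{\sigma(i)})_{i\in S}$. The \emph{copies} of a set $C\subset(\R^d)^S$ are the sets $\{y^\sigma:y\in C\}$, indexed by $\sigma$.

\begin{defi}
A \emph{convex ranking} on $I$ is a family of closed convex sets $C_S\subset(\R^d)^S$, $\emptyset\ne S\subset I$, such that:
\begin{itemize}
\item[(R1)] the copies of $C_S$ cover $(\R^d)^S$ and have pairwise disjoint interiors;
\item[(R2)] if $y\in C_S$ and $S'\subset S$, the restriction of $y$ belongs to $C_{S'}$.
\end{itemize}
\end{defi}

One reads $y\in C_S$ as ``$y$ is sorted''. The optimal transport ranking with grid $u\in(\R^d)^I$ has cells
\[
V_S(u)=\Big\{y:\ \sum_{i\in S}\ip{u_i}{y_i-y_{\sigma(i)}}\ge0\ \text{ for all }\sigma\Big\}.
\]
Our task is to recover a grid from the cells. Samples of size two give the directions between grid points.

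\begin{lemma}\label{lem:dir}
In a convex ranking there are unit vectors $v_{ij}=-v_{ji}$ with $C_{\{i,j\}}=\{\ip{v_{ij}}{y_i-y_j}\ge0\}$. For distinct $i,j,k$,
\begin{equation}\label{eq:tri}
0\in\conv\{v_{ij},v_{jk},v_{ki}\}.
\end{equation}
\end{lemma}

Call $u\in(\R^d)^S$ a \emph{realization} of $S$ if $u_i-u_j$ is a nonnegative multiple of $v_{ij}$ for all distinct $i,j\in S$. Points of a realization may coincide. The next result says that the two-point inequalities force all the cyclic ones.

\begin{prop}\label{prop:cyc}
In a convex ranking, if $u$ is a realization of $S$, then $C_S\subset V_S(u)$.
\end{prop}

\begin{prop}\label{prop:real}
In a convex ranking, every $S$ with $|S|\ge2$ has a nonconstant realization.
\end{prop}

In the plane, Proposition~\ref{prop:real} does not follow from \eqref{eq:tri}, since the six directions between four points must satisfy one more equation. We obtain that equation from (R1).

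\begin{theorem}\label{thm:rank}
A family $(C_S)$ is a convex ranking on $I$ if and only if there is a polynomial curve $\varepsilon\mapsto u(\varepsilon)\in(\R^d)^I$, with distinct points for small $\varepsilon>0$, such that for every $S$
\begin{equation}\label{eq:lex}
C_S=\overline{\{y:\ y\in V_S(u(\varepsilon))\text{ for all small }\varepsilon>0\}}.
\end{equation}
In that case each compact subset of $\inte C_S$ lies in $\inte V_S(u(\varepsilon))$ for all small $\varepsilon>0$.
\end{theorem}

\section{Convex Transport Classes as Limits of Optimal Transport}\label{sec:limit}

Let $X$ be a convex transport class. Choose a sequence $(T_n)$ in $\Xf$ that is dense in $\Xf$ for the $L_2^P$ norm, and fix versions with finitely many values. For $\omega=(\omega_1,\dots,\omega_k)$ let
\[
C(\omega)=\overline{\conv}\,\{(T_n(\omega_1),\dots,T_n(\omega_k)):n\ge1\}.
\]

\begin{lemma}\label{lem:sample}
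For $P^k$-a.e.\ $\omega$, the sets $C((\omega_i)_{i\in S})$ form a convex ranking on $\{1,\dots,k\}$. If $T$ is in the $L_2^P$ closure of $\Xf$, then $(T(\omega_i))_i\in C(\omega)$ for $P^k$-a.e.\ $\omega$.
\end{lemma}

By Lemma~\ref{lem:dir}, $X$ therefore has a measurable \emph{direction field} $v$ on $\Omega^2$. Up to null sets, it is the only unit field such that
\begin{equation}\label{eq:mono}
\ip{v(\omega,\omega')}{T(\omega)-T(\omega')}\ge0\quad\text{a.e., for each }T\in\Xf .
\end{equation}

\begin{theorem}\label{thm:limit}
Let $X$ be a convex transport class. There are maps $U_m:\Omega\to\R^d$, whose laws have densities, with the following property for every $k$ and Lebesgue-a.e.\ $(y_1,\dots,y_k)\in(\R^d)^k$. If $T\in X$ takes its values in $\{y_1,\dots,y_k\}$, $\mu$ is a base measure, and $B_m$ is the optimal map from $U_m\#\mu$ to $T\#\mu$, then $B_m\circ U_m\to T$ in $L_2^\mu$.
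\end{theorem}

\section{Classification of the Stable Classes}\label{sec:stable}

\subsection{Layered cones}

Let $Z=[0,1]\times\R^d\times\R^d$, with points $z=(s,x,y)$. We call $s$ the \emph{level}.

\begin{defi}
A family $(\phi_s)_{s\in J}$ of convex functions on $\R^d$, indexed by an interval $J\subset[0,1]$ that may be a single point, is \emph{nested} if
\[
\partial\phi_s(x)\subset\partial\phi_t(0)\qquad\text{for all }x\in\R^d\text{ and }s<t.
\]
Its \emph{graph} is $\{(s,x,y):s\in J,\ y\in\partial\phi_s(x)\}$.
\end{defi}

\begin{defi}
A pair of measurable maps $r:\Omega\to[0,1]$ and $U:\Omega\to\R^d$ is \emph{regular} if, for every nested family, $\partial\phi_r(U)$ has at most one point $P$-a.e.\ on $\{r\in J\}$. The \emph{layered cone} of the pair, for a base measure $\mu$, is
\[
X_\mu(r,U)=\{T\in L_2^\mu:\ (r,U,T)\text{ lies $\mu$-a.e.\ in the graph of some nested family}\}.
\]
\end{defi}

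These cones can also be described by linear inequalities. For $z_1,\dots,z_k\in Z$ and $y_{k+1}=y_1$, put
\[
L_k(z_1,\dots,z_k)=\sum_{i:\ s_i=\max_j s_j}\ip{x_i}{y_i-y_{i+1}}.
\]
This is the usual cyclic sum, with the points below the top level moved to $x=0$. A probability $\pi$ on $Z$ is \emph{layer monotone} if $L_k\ge0$ $\pi^k$-a.e.\ for all $k$.

\begin{lemma}\label{lem:pot}
\begin{itemize}
\item[(i)] In a nested family, for all but countably many $s$, $\phi_s$ is the support function of $\partial\phi_s(0)$ up to a constant. The graph is a Borel set.
\item[(ii)] A probability on $Z$ is layer monotone if and only if it is concentrated on the graph of a nested family. If its $y$-marginal has bounded support, the family can be taken uniformly Lipschitz with $J=[0,1]$.
\end{itemize}
\end{lemma}

There are two basic examples. If $r$ is constant and $U$ has a density, the pair is regular and we get the \emph{Brenier cone} of the maps $\nabla\phi\circ U$. At the other extreme, let $\Omega=\R^d$, let $P$ have a density, and take $r(x)=|x|/(1+|x|)$ and $U(x)=x$. By Lemma~\ref{lem:pot}(i), the cone consists of the maps
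\begin{equation}\label{eq:gauss}
T(x)=\nabla h_{K_{r(x)}}(x),\qquad K_s\text{ closed, convex and increasing in }s.
\end{equation}
The pair is regular, because the subdifferential of a support function has at most one point in almost every direction. We call this the \emph{Gauss cone}, since it contains the inverses of the maps of \citet{BK}.

The following lemma takes the place of the optimality argument in the usual uniqueness proof.

\begin{lemma}\label{lem:uniq}
Let $\pi,\pi'$ be probabilities on $Z$ with the same $(s,x)$-marginal and the same $y$-marginal, concentrated on the graphs $\Gamma,\Gamma'$ of two nested families. Suppose that, for a Borel set $E$ of full $(s,x)$-measure, the projection onto $(s,x)$ or the projection onto $y$ is injective on $\Gamma\cap(E\times\R^d)$. Then $\pi=\pi'$.
\end{lemma}

\begin{prop}\label{prop:suff}
Let $(r,U)$ be regular. For every base measure $\mu$, $X_\mu(r,U)$ is a closed convex cone, and $T\mapsto T\#\mu$ is a homeomorphism of it onto $\W(\R^d)$.
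\end{prop}

\subsection{The classification}

Stability excludes flat degenerations of the grid, such as the one that produces triangular maps.

\begin{lemma}\label{lem:trans}
If $X$ is stable, then for every $\theta\ne0$ we have $\ip{\theta}{v}\ne0$ $P^2$-a.e.
\end{lemma}

The degenerations that remain are ordered along a single chain of scales.

\begin{prop}\label{prop:layers}
If $X$ is stable, there are measurable $r:\Omega\to[0,1]$ and $U:\Omega\to\R^d$ such that, for a.e.\ pair, $v(\omega,\omega')$ is a positive multiple of
\[
U(\omega)-U(\omega')\ \text{ if }r(\omega)=r(\omega'),\qquad U(\omega)\ \text{ if }r(\omega)>r(\omega').
\]
Moreover $|U(\omega)|=1$ whenever $r(\omega)$ is not an atom of the law of $r$.
\end{prop}

\begin{theorem}\label{thm:main}
For every $d\ge1$, a set $X$ is a stable convex transport class if and only if $X=X_P(r,U)$ for a regular pair $(r,U)$.
\end{theorem}

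In particular a stable class is a cone, although only convexity was assumed.

\subsection{Comparison of the cones and consequences for projected methods}\label{sec:compare}

Symmetry of the source singles out optimal transport.

\begin{cor}\label{cor:brenier}
Let $d\ge2$, let $\Omega=\R^d$ with $P$ equivalent to Lebesgue measure, and let $X$ be stable. Suppose that $\Xf$ is invariant under $T\mapsto T(\cdot+a)$ for all $a\in\R^d$. Then there is an invertible matrix $A$ such that $X$ consists of the square integrable maps $x\mapsto\nabla\phi(Ax)$, with $\phi$ convex. If $\Xf$ is also invariant under $T\mapsto OT(O^\top\cdot)$ for all orthogonal $O$, then $X$ or $-X$ is the cone of optimal maps.
\end{cor}

Asking for a description by two-point inequalities, as on the real line, singles out the other extreme.

\begin{cor}\label{cor:pair}
Let $d\ge2$ and let $(r,U)$ be regular.
\begin{itemize}
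\item[(i)] If $r$ is not a.s.\ constant, $X_P(r,U)$ differs from $X_P(0,U')$ for every regular $(0,U')$.
\item[(ii)] The inequality $L_2\ge0$ alone defines $X_\mu(r,U)$ for every base measure $\mu$ if and only if the law of $r$ has no atoms.
\end{itemize}
\end{cor}

We can now return to the three obstacles of \citet{PB}. The first cannot be removed. For $d\ge2$, geodesics in $\W(\R^d)$ are not unique, so the space is not isometric to a convex subset of a Hilbert space. One inequality survives in every stable class: if $T\in X$ represents $\nu$ and $f\in L_2^P$ is any estimate of $T$, then
\[
W_2\big((\Pi_Xf)\#P,\nu\big)\le\|\Pi_Xf-T\|\le\|f-T\|.
\]

The other two obstacles depend on the cone. The Gauss cone is defined by
\[
\ip{x}{T(x)-T(x')}\ge0\qquad\text{for a.e.\ pair with }|x|>|x'|.
\]
For a finitely supported target, its map needs no transport solver. One visits the source in order of decreasing $|x|$, and sends $x$ to the atom $y$ that maximizes $\ip xy$ among the atoms not yet filled. This is \eqref{eq:gauss} with the sets $K_s$ built in the proof of Lemma~\ref{lem:pot}. In matching theory the rule is known as serial dictatorship. By the two corollaries, a stable class in dimension $d\ge2$ cannot have both translation invariance and a two-point description for every base measure.

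\section{Discussion}\label{sec:disc}

We have listed all convex sets of maps that represent $\W(\R^d)$ homeomorphically and satisfy (C2) and (C3). An extension of projected methods to $\R^d$ that keeps these properties must use a layered cone, and the metric projection is available on each of them.

Three questions remain open here. Our proofs use (C3) for base measures concentrated on small sets, so we make no claim about representations tied to one base measure. Without stability, Theorem~\ref{thm:limit} does not cover exceptional supports or continuous targets. Finally, the continuity in Proposition~\ref{prop:suff} is qualitative. A modulus of continuity for the Gauss cone would show whether its simplicity has a statistical cost.

\appendix
\section{Proofs}

Two vectors are \emph{parallel}, written $\parallel$, if they are linearly dependent. A triple of ranks is \emph{flat} if its three directions are parallel. Two consequences of \eqref{eq:tri} are used throughout.
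\begin{itemize}
\item[(T1)] If $v_{ij}=-v_{ik}$, the triple is flat.
\item[(T2)] If the triple is not flat, the linear relation among $v_{ij},v_{jk},v_{ki}$ is unique up to scale, and its nonzero coefficients have one sign.
\end{itemize}

\pf{Lemma~\ref{lem:dir}}
By (R1), each $C_S$ has nonempty interior, and so is the closure of its interior. Constant vectors $(a,\dots,a)$ belong to every copy. Hence two distinct copies are separated by a hyperplane that contains all constant vectors. For $S=\{i,j\}$ this hyperplane is $\{\ip{v}{y_i-y_j}=0\}$. The two copies cover the space, so they are the two closed half-spaces.

If \eqref{eq:tri} fails, some $\theta$ has positive inner product with all three directions. Then no arrangement of $(\theta,2\theta,3\theta)$ satisfies the three pair inequalities, contradicting (R1) and (R2). \qed

\pf{Proposition~\ref{prop:cyc}}
We use induction on $k=|S|$. The case $k\le2$ is immediate. Let $k\ge3$, $C=C_S$ and $F_\sigma(y)=\sum_i\ip{u_i}{y_{\sigma(i)}}$. Call $\sigma$ \emph{locally optimal} at $y$ if $F_\sigma\ge F_\tau$ for every $\tau$ that agrees with $\sigma$ at some index. By (R2) and induction, $y^\sigma\in C$ implies that $\sigma$ is locally optimal.

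For a cycle $\delta$ put $c_\delta=F_{\rm id}-F_\delta=\sum_i\ip{u_i}{y_i-y_{\delta(i)}}$, which is a sum over the arcs $(i,\delta(i))$. Then $F_{\rm id}-F_\sigma$ is the sum of $c_\delta$ over the cycles of $\sigma$. On $C$, all cycles of length less than $k$ have $c_\delta\ge0$.

If $u_a=u_b$ with $a\neq b$, exchanging the successors of $a$ and $b$ splits a $k$-cycle without changing $F$, and we are done. If the $u_i$ are collinear, the pair inequalities and the rearrangement inequality suffice. So assume that the $u_i$ are distinct and not collinear.

\step{Step 1: an identity for cycles.} Let $\gamma$ be a $k$-cycle. For an arc $e=(i,j)$, $i\ne j$, not in $\gamma$, let $\alpha_e$ be the cycle formed by $e$ and the path of $\gamma$ from $j$ to $i$. It has length less than $k$ and shares an arc with $\gamma$. Let $\delta\ne\gamma$ be a cycle, and view cycles as unit flows. The circulation $\sum_{e\in\delta\setminus\gamma}\alpha_e-\delta$ is carried by $\gamma$, so it equals $m\gamma$. Evaluating on an arc of $\gamma$ outside $\delta$ gives $m\ge0$. If $m=0$, then $\delta$ contains some $\alpha_e$ and hence equals it. We obtain
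\begin{equation}\label{eq:chord}
c_\delta=\sum_{e\in\delta\setminus\gamma}c_{\alpha_e}-m\,c_\gamma .
\end{equation}

Let $D_\gamma=\{y:c_\gamma<0,\ c_{\alpha_e}\ge0\text{ for all }e\}$. By \eqref{eq:chord}, on $D_\gamma$ every $\sigma\ne\gamma$ has $F_\sigma\le F_{\rm id}<F_\gamma$. If equality holds and $\sigma\ne{\rm id}$, the nontrivial cycles of $\sigma$ are of the form $\alpha_e$, so $\sigma$ agrees with $\gamma$ somewhere.

If the identity is locally optimal but not optimal, then $y\in D_\gamma$ for some $\gamma$. Applying this to $y^\sigma$, we see that a locally optimal permutation is strictly beaten by at most one other. It follows that on $D_\gamma$ no $\sigma\notin\{{\rm id},\gamma\}$ is locally optimal. Indeed, either $\sigma$ is strictly beaten by both ${\rm id}$ and $\gamma$, or it agrees somewhere with the better permutation $\gamma$. Failure of local optimality is an open condition, so the same holds in a neighborhood of $D_\gamma$.

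\step{Step 2: convexity.} Suppose that the claim fails. Then it fails at some $y\in\inte C$, and $y\in D_\gamma$ for some $\gamma$. Label the ranks so that $\gamma(i)=i+1$ modulo $k$. The linear forms
\[
\ip{u_1-u_2}{y_1-y_2},\qquad \ip{u_2-u_3}{y_2-y_3},\qquad c_\gamma=\sum_i\ip{u_i-u_{i-1}}{y_i}
\]
are independent. For $k\ge4$, look at the coefficient of $y_4$ and then of $y_1$. For $k=3$, look at $y_1$ and use noncollinearity. The first two forms are among the $c_{\alpha_e}$.

Take a line through $y$ along which $c_\gamma$ is constant, the first form increases and the second decreases. It meets $D_\gamma$ in a compact segment. Just beyond each endpoint some $c_{\alpha_e}$ is negative, so only $\gamma$ can be locally optimal there. By (R1), those points $y'$ satisfy $(y')^\gamma\in C$. Convexity gives $y^\gamma\in C$. Thus $\inte C$ meets another copy of $C$, contradicting (R1). \qed

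\pf{Proposition~\ref{prop:real}}
Sets of size two are trivial, and sets of size three are covered by \eqref{eq:tri}. Let $|S|\ge4$. The passage from four points to all of $S$ in Step 4 is a form of the description of limiting direction data by \citet{Sinha}; we give a direct argument.

\step{Step 1: reduction to the plane.} Let $d\ge3$. For each subset $S'$ and each two distinct copies of $C_{S'}$, fix a separating hyperplane. A generic plane $H\subset\R^d$ has two properties. No $H^{S'}$ lies in one of these hyperplanes. The orthogonal projection $Q$ onto $H$ is injective on the span of the directions of each triple, which has dimension at most two. The sets $C_{S'}\cap H^{S'}$ then form a convex ranking in $H$, with directions proportional to $Qv_{ij}$.

A nonconstant realization in $H$ has differences $t_{ij}Qv_{ij}$, with $t_{ij}=t_{ji}\ge0$ not all zero. By injectivity, $t_{ij}v_{ij}+t_{jk}v_{jk}+t_{ki}v_{ki}=0$ for every triple. Hence the $t_{ij}v_{ij}$ are the differences of a realization in $\R^d$. We may therefore assume $d\le2$.

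\step{Step 2: split sets.} Say that $S$ \emph{splits} along a unit vector $e$ if the graph with edges $\{i,j\}$ such that $v_{ij}\nparallel e$ is disconnected. By (T1), for $i,j$ in different components, $v_{ij}=\pm e$ depends only on the two components. By \eqref{eq:tri} these signs order the components linearly. If $B$ is the top component, $e\one_B$ is a nonconstant realization. This settles $d=1$. From now on $d=2$ and $S$ does not split.

We record a second construction. Fix a rank $0\in S$. Suppose that $S\setminus\{0\}$ splits along $e$, and that $v_{i0}$ is never parallel to $e$ and depends only on the component of $i$. Let $n$ be a unit normal to $e$. By \eqref{eq:tri}, all $\ip n{v_{i0}}$ have one sign. Put
\begin{equation}\label{eq:fan}
u_0=0,\qquad u_i=v_{i0}/|\ip n{v_{i0}}|.
\end{equation}
Then $u_i-u_j$ is zero within a component and parallel to $e$ across components. By (T2) the signs are correct, so $u$ is a realization.

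\step{Step 3: four points.} Let $S=\{1,2,3,4\}$. If a triple is flat, \eqref{eq:fan} applies with the remaining rank as $0$, because $S$ does not split. So assume that no triple is flat. By (T1), parallel directions $v_{ij},v_{ik}$ are then equal.

It suffices to find a nonconstant $u$ with $u_i-u_j=t_{ij}v_{ij}$ for real $t_{ij}$. Indeed, the pairs with $t_{ij}\ne0$ form a connected graph. By (T2), adjacent ones have the same sign, so $u$ or $-u$ is a realization. Let
\[
N_i=\{\theta:\ |\theta|=1,\ \ip\theta{v_{ij}}>0\text{ for all }j\ne i\}.
\]

\emph{Case A: some $N_i$ is empty, say $N_4$.} Then $0\in\conv\{v_{14},v_{24},v_{34}\}$, and no two of these vectors are opposite. So there are positive multiples $p_i$ of $v_{i4}$ with $p_1+p_2+p_3=0$. Label them so that $\det(p_i,p_{i+1})=\Delta>0$, with indices modulo $3$. Let $\theta_i$ be $p_i$ rotated by $\pi/2-t$. Define $a_i$ by $a_3=0$ and $a_i-a_{i-1}=\theta_i$. Then
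\[
\ip{a_i-a_{i-1}}{p_i}=|p_i|^2\sin t,\qquad \ip{a_{i+1}-a_i}{p_i}=-\Delta+O(t).
\]
Let $y\in C_S$ be an arrangement of $(a_1,a_2,a_3,a_3)$. It satisfies $\ip{y_i-y_4}{p_i}\ge0$ for $i\le3$.

For small $t>0$, the form $\ip{\cdot}{p_i}$ orders the values as $a_i>a_{i-1}>a_{i+1}$. If $y_4=a_m$, then $y_m=a_m$, so $m=3$. Rank $1$ cannot take $a_2$, and so $(y_1,y_2,y_3)=(a_1,a_2,a_3)$. For small $t<0$ the order is $a_{i-1}>a_i>a_{i+1}$. If $y_4=a_m$, rank $m+1$ (modulo $3$) takes $a_m$, so again $m=3$. Rank $3$ cannot take $a_1$, and so $(y_1,y_2,y_3)=(a_3,a_1,a_2)$.

By (R2) and closedness, both triples lie in $C_{\{1,2,3\}}$ at $t=0$. Let $(u_1,u_2,u_3)$ be a nonconstant realization. By Proposition~\ref{prop:cyc} both triples are optimal for it, so $\sum_i\ip{\theta_i}{u_i}=0$ at $t=0$. Choose $u_4$ with $\ip{\theta_i}{u_4-u_i}=0$ for $i=1,2$. Since $\sum_i\theta_i=0$, this also holds for $i=3$. Thus $u_i-u_4\parallel v_{i4}$, as required.

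\emph{Case B: all $N_i$ are nonempty.} They are disjoint open arcs. Their closures cover the circle, because by \eqref{eq:tri} a generic $\theta$ orders the ranks linearly. Label them in cyclic order, with indices modulo $4$. Separating $C_S$ from its cyclic shift, as in Lemma~\ref{lem:dir}, gives $w\ne0$ with $\sum_iw_i=0$ and
\[
\sum_i\ip{w_i}{y_i}\ge0\ge\sum_i\ip{w_i}{y_{i+1}}\qquad(y\in C_S).
\]
Write $w_i=u_i-u_{i+1}$, so that $u$ is nonconstant. For $A\subset S$ we get
\begin{equation}\label{eq:ridge}
\theta\one_A\in C_S\ \text{ and }\ \theta\one_{A+1}\in C_S\quad\Longrightarrow\quad\sum_{i\in A}\ip\theta{w_i}=0 .
\end{equation}
Note that $\theta\one_A\in C_S$ whenever $\ip\theta{v_{ij}}>0$ for all $i\in A$, $j\notin A$, since every other arrangement violates a pair inequality. The same holds for limits of such $\theta$.

The common endpoint of $N_i$ and $N_{i+1}$ is orthogonal to $v_{i,i+1}$. Using it in \eqref{eq:ridge} with $A=\{i\}$ gives $u_i-u_{i+1}\parallel v_{i,i+1}$.

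It remains to treat the diagonals. The form $\ip\cdot{v_{13}}$ is positive on $N_1$ and negative on $N_3$. So it has a zero in each of the disjoint arcs $\overline{N_2}$ and $\overline{N_4}$; call them $\theta$ and $-\theta$. Thus $\ip\theta{v_{2j}}\ge0$ and $\ip\theta{v_{j4}}\ge0$ for all $j$.

We claim that $\ip\theta{v_{24}}>0$. Otherwise $v_{24}\parallel v_{13}$, and by \eqref{eq:tri} one of $v_{2j},v_{j4}$ is parallel to $v_{13}$ for each $j\in\{1,3\}$. As no triple is flat, these four parallel edges form a $4$-cycle. Then $S$ splits, which was excluded.

Among $v_{13},v_{14},v_{23},v_{24}$, those orthogonal to $\theta$ therefore equal $v_{13}$. So $\theta+tv_{13}$ satisfies the strict inequalities for $A=\{1,2\}$ when $t>0$ is small. Likewise $\theta+tv_{31}$ satisfies them for $A=\{2,3\}$. Now \eqref{eq:ridge} gives $u_1-u_3\parallel v_{13}$. Shifting the labels gives $u_2-u_4\parallel v_{24}$.

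\step{Step 4: induction.} Every set of four ranks now has a nonconstant realization. This implies, for distinct $a,b,i,j$,
\begin{equation}\label{eq:twin}
v_{ab}=v_{ai}\nparallel v_{bi}\quad\Longrightarrow\quad v_{jb}=v_{ji}\ \text{ or }\ v_{aj}=v_{ab}.
\end{equation}
Indeed, in such a realization $u_b-u_i$ is parallel to both $v_{ab}$ and $v_{bi}$, so $u_b=u_i$. The two conclusions correspond to $u_j\ne u_b$ and to $u_j=u_b\ne u_a$.

Let $|S|\ge5$ and fix $0\in S$. Suppose first that $S\setminus\{0\}$ splits along $e$. Since $S$ does not split, each component contains some $a$ with $v_{a0}\nparallel e$. Apply \eqref{eq:twin} with $j=0$, with $b,i$ adjacent in one component, and with such an $a$ in another. It shows that $v_{i0}$ is constant on each component. So \eqref{eq:fan} applies.

Otherwise, take a nonconstant realization $u$ of $S\setminus\{0\}$. It is not collinear, since that would give a split. Let $R_i$ be the ray $u_i+[0,\infty)v_{0i}$, together with a point at infinity labelled $v_{0i}$, and let $\ell_i$ be its line. If $u_a,u_b,u_c$ are not collinear, then $R_a,R_b,R_c$ have a common point. Indeed, a nonconstant realization of $\{0,a,b,c\}$ is either constant on $\{a,b,c\}$, which gives a common point at infinity, or agrees there with $u$ after translation and positive scaling.

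Fix such a triple, with common point $p$, labelled so that $\ell_b\ne\ell_a$ and $\ell_b\ne\ell_c$. Rays on distinct lines share at most one point. We show that $p\in R_i$ for every other $i$.
\begin{itemize}
\item If $u_i\ne u_b$, one of the triples $(a,b,i)$ and $(c,b,i)$ is not collinear, so $p\in R_i$.
\item If $u_i=u_b$ and $\ell_a\ne\ell_c$, use the triple $(a,c,i)$.
\item If $u_i=u_b$ and $\ell_a=\ell_c$, this line misses $u_b$. Exchanging $a$ and $c$ if needed, assume $v_{ab}\nparallel v_{bi}$. Since $v_{a0}\ne v_{ab}$, \eqref{eq:twin} gives $R_i=R_b$.
\end{itemize}
If $p$ were at infinity, $S$ would split. So $u_0=p$ extends the realization. \qed

\pf{Theorem~\ref{thm:rank}}
Take a curve as in the statement. For $\sigma\ne{\rm id}$, the linear form $y\mapsto\sum_{i\in S}\ip{u_i(\varepsilon)}{y_i-y_{\sigma(i)}}$ is a nonzero polynomial in $\varepsilon$. Let $\lambda_\sigma$ be its nonzero coefficient of lowest order, and let $D_S=\{\lambda_\sigma\ge0\text{ for all }\sigma\ne{\rm id}\}$. The set under the closure in \eqref{eq:lex} lies between $\inte D_S$ and $D_S$. Its copies cover the space, since finitely many real polynomials are ordered near $0^+$. Hence $D_S$ has interior points and equals the right side of \eqref{eq:lex}.

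On a compact subset of $\inte D_S$, the identity is the unique optimum for all small $\varepsilon$. This gives the last assertion and the disjointness in (R1). Property (R2) is inherited from the sets $V_S$.

Conversely, let $(C_S)$ be a convex ranking. Define the curve recursively. If $|I|=1$, take $u=0$. Otherwise take a nonconstant realization $u^0$ of $I$ and put $u(\varepsilon)=u^0+\varepsilon\tilde u(\varepsilon)$, where $\tilde u$ is given by the recursion on each level set of $u^0$. The points are distinct for small $\varepsilon$.

We check by induction that $\lambda_\sigma\ge0$ on $C_S$. If $\sigma$ does not preserve the level sets of $u^0$, then $\lambda_\sigma$ is the form associated with $u^0$, and Proposition~\ref{prop:cyc} applies. Otherwise $\lambda_\sigma$ is a sum of leading forms of restrictions of $\sigma$ to level sets, and these are nonnegative by (R2) and induction. So $C_S\subset D_S$. The copies of $C_S$ cover the space and those of $D_S$ have disjoint interiors, so $C_S=D_S$. \qed

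\pf{Lemma~\ref{lem:sample}}
The second assertion follows by taking a subsequence of $(T_n)$, with repetitions allowed, that converges a.e.\ to $T$. Property (R2) is clear. Let $\mathcal A_n$ be the finite partition generated by $T_1,\dots,T_n$, and discard the null cells of all these partitions. The distance from a point to $C(\omega)$ is an infimum over rational convex combinations. It is therefore measurable for the $\sigma$-field generated by products of cells.

\step{Disjoint interiors.} Suppose that $y$ and $y^\sigma$ lie in $\inte C(\omega)$, with $\sigma\ne{\rm id}$. We may take the $y_i$ distinct. Interior points of a closed convex hull in finite dimension are finite convex combinations. So there are $T,T'\in\Xf$ and cells $A_i\ni\omega_i$ such that $T=y_i$ and $T'=y_{\sigma(i)}$ on $A_i$. For $\mu=k^{-1}\sum_iP(\cdot\mid A_i)$ this contradicts (C3).

\step{Covering.} Fix a rational $y$ with distinct entries, and let $G=\{\omega:y^\sigma\in C(\omega)\text{ for some }\sigma\}$. Take any cells $A_1,\dots,A_k\in\mathcal A_n$ and define $\mu$ as above. By (C2), some $T\in\Xf$ pushes $(1-\varepsilon)\mu+\varepsilon P$ to $k^{-1}\sum_j\delta_{y_j}$. The matrix $P(T=y_j\mid A_i)$ has row sums one, and its column sums tend to one as $\varepsilon\to0$. By Birkhoff's theorem and compactness, for small $\varepsilon$ some $\sigma$ has $P(T=y_{\sigma(i)}\mid A_i)\ge1/(2\cdot k!)$ for all $i$. Therefore
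\[
P^k(G\mid A_1\times\dots\times A_k)\ge(2\cdot k!)^{-k}.
\]
By martingale convergence the left side tends a.e.\ to $\one_G$ as $n\to\infty$. So $G$ has full measure. The rational $y$ considered are countable and dense, and the union of the copies is closed. This proves (R1). \qed

\pf{Theorem~\ref{thm:limit}}
Draw one point independently from each cell of $\mathcal A_m$, using the conditional law. By Lemma~\ref{lem:sample}, these representatives a.s.\ carry a convex ranking $(C_S)$; fix such a draw. Theorem~\ref{thm:rank} gives a grid $u$ such that, for all $S$, the identity is the unique optimum at every $y$ with $|y|\le m$ whose $1/m$-ball lies in $C_S$. By compactness this survives small perturbations of the grid.

By (C2), $P$ has no atoms, so it carries a bounded random vector $W$ with a density. On each cell, let $U_m$ be its grid point plus a sufficiently small positive multiple of $W$. Then $U_m$ has a density.

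Let $\omega\in\Omega^l$ and $y\in\inte C(\omega)$. A ball around $y$ lies in the convex hull of finitely many vectors $(T_n(\omega_i))_i$. For large $m$ these vectors do not change when the $\omega_i$ are replaced by the representatives of their cells. Those cells are distinct, since the hull has interior points. Hence
\begin{equation}\label{eq:event}
y\in\inte C(\omega)\quad\Longrightarrow\quad\sum_i\ip{U_m(\omega_i)}{y_i-y_{\sigma(i)}}>0\ \text{ for all }\sigma\ne{\rm id}\text{ and all large }m.
\end{equation}

Boundaries of convex sets are Lebesgue null. By Fubini's theorem, for a.e.\ $(y_1,\dots,y_k)$, every tuple of distinct points from this list avoids $\partial C(\omega)$ for a.e.\ $\omega$. Fix such a list, $T$ and $\mu$, and put $S_m=B_m\circ U_m$.

Since $T$ and $S_m$ have the same law under $\mu$, the numbers $\mu(T=y_i,S_m=y_j)$, $i\ne j$, form a circulation. Suppose that $\mu(T\ne S_m)\not\to0$. Along a subsequence, one fixed cycle, say $1\to2\to\dots\to l\to1$, then carries mass at least $\eta>0$ on each arc. The set of $\omega\in\Omega^l$ with $T(\omega_i)=y_i$ and $S_m(\omega_i)=y_{i+1}$ for all $i$ (modulo $l$) has $\mu^l$-measure at least $\eta^l$. Almost everywhere on it, $(y_1,\dots,y_l)\in\inte C(\omega)$. On the other hand, cyclic monotonicity of $B_m$ gives $\sum_i\ip{U_m(\omega_i)}{y_i-y_{i+1}}\le0$ there. By \eqref{eq:event} and dominated convergence, the measure of this set tends to zero, a contradiction. So $\mu(T\neq S_m)\to0$, and the maps are uniformly bounded. \qed

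\pf{Lemma~\ref{lem:pot}}
(i) Call $s$ exceptional if some subgradient of $\phi_s$ lies outside the closed set $\partial\phi_s(0)$. Then a rational ball meets the range of $\partial\phi_s$ and misses $\partial\phi_s(0)$. By nesting, each ball does this for at most one $s$, so exceptional levels are countable. At any other level, $\phi_s^*$ is constant on $\partial\phi_s(0)$ and infinite elsewhere, which is the claim. We fix additive constants so that $\phi_s$ is exactly the support function at those levels. The sets $\partial\phi_s(0)$ increase with $s$, so their distance and support functions are jointly Borel. Hence the graph is Borel.

(ii) Take $k$ points of a graph, with top level $s$. The pairs $(x_i,y_i)$ at level $s$ and the pairs $(0,y_i)$ from lower levels all lie in the graph of $\partial\phi_s$. So $L_k\ge0$.

Conversely, let $\pi$ be layer monotone. Let $J$ be the set of $s\in[0,1]$ such that the levels $\le s$ have positive mass. For real $s$, let $K_s$ be the closed convex hull of the support of $y$ under the restriction of $\pi$ to levels $<s$. If $s\in J$ is not an atom of the level, put $\phi_s=h_{K_s}$.

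If $s$ is an atom, restrict $\pi$ to levels $t\le s$ and take its image under $(t,x,y)\mapsto(x\one_{t=s},y)$. The support of this image is cyclically monotone. Let $\phi_s$ be its Rockafellar potential.

In both cases $K_s\subset\partial\phi_s(0)$, and all subgradients of $\phi_s$ lie in $K_t$ for $t>s$. So the family is nested. At atoms, $\pi$ is concentrated on its graph by construction.

For $\pi$-a.e.\ $(s,x,y)$ we have $y\in K_q$ for all rational $q>s$. By the argument with rational balls, $\bigcap_{q>s}K_q=K_s$ for all but countably many $s$. So $y\in K_s$ a.e.\ off the atoms. The inequality $L_2\ge0$ gives $\ip x{y-y'}\ge0$ for all $y'\in K_s$. Hence $y\in\partial h_{K_s}(x)$.

If $y$ is bounded, the $\phi_s$ are finite and uniformly Lipschitz. The sets $\partial\phi_s(0)$ are then nonempty, compact and nested, so they share a point $y_0$. For $s$ below $J$, put $\phi_s=\ip{y_0}\cdot$. \qed

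\pf{Lemma~\ref{lem:uniq}}
We first show that $\pi'(\Gamma)>0$, without using injectivity. The use of a stationary sequence follows an idea of \citet{Beig}. By gluing, there is a stationary sequence $(s_n,x_n,y_n)_{n\in\mathbb Z}$ with
\[
(s_n,x_n,y_n)\sim\pi,\qquad(s_n,x_n,y_{n-1})\sim\pi'.
\]
Let $(\phi_s)$ and $(\phi'_s)$ be the two families, and consider the Fenchel gaps
\begin{align*}
g_n&=\phi_{s_n}(x_n)+\phi_{s_n}^*(y_{n-1})-\ip{x_n}{y_{n-1}}\ge0,\\
g'_n&=\phi'_{s_n}(x_n)+\phi'^*_{s_n}(y_n)-\ip{x_n}{y_n}\ge0.
\end{align*}
We show that a.s.\ some $g_n$ vanishes. The gaps of $\phi$ at $(x_n,y_n)$ and of $\phi'$ at $(x_n,y_{n-1})$ are zero. Subtracting them, if $s_a=\dots=s_b=s$ we get
\begin{equation}\label{eq:tele}
\sum_{n=a}^b(g_n+g'_n)=\big[\phi_s^*(y_{a-1})-\phi_s^*(y_b)\big]+\big[\phi'^*_s(y_b)-\phi'^*_s(y_{a-1})\big],
\end{equation}
provided $\phi_s^*(y_{a-1})$ and $\phi'^*_s(y_b)$ are finite. All other terms involved are finite automatically.

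A stationary real sequence is a.s.\ constant on the event that it is monotone. On the invariant event that $(s_n)$ is constant, \eqref{eq:tele} shows that $(\phi^*_{s_n}-\phi'^*_{s_n})(y_n)$ is finite and nonincreasing. So it is constant, and all $g_n$ vanish.

On the complementary event, $(s_n)$ a.s.\ has both strict increases and strict decreases. By recurrence both occur at arbitrarily large times. So there are $a\le b$ with $s_{a-1}<s_a=\dots=s_b>s_{b+1}$. Put $s=s_a$. By nesting, $y_{a-1}\in\partial\phi_s(0)$ and $y_b\in\partial\phi'_s(0)$. These points minimize $\phi_s^*$ and $\phi'^*_s$ respectively. Both brackets in \eqref{eq:tele} are then nonpositive, so $g_a=0$. This proves $\pi'(\Gamma)>0$.

Now let $p$ be the injective projection. For Borel $B\subset\Gamma\cap(E\times\R^d)$,
\[
\pi'(B)\le\pi'(p^{-1}pB)=\pi(p^{-1}pB)=\pi(B).
\]
So $(\pi'-\pi)_+$ gives no mass to $\Gamma$. If $\pi\ne\pi'$, normalize $(\pi-\pi')_+$ and $(\pi'-\pi)_+$. They have the same two marginals and are concentrated on $\Gamma$ and $\Gamma'$. This contradicts the first part. \qed

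\pf{Proposition~\ref{prop:suff}}
By Lemma~\ref{lem:pot}, a map $T\in L_2^\mu$ belongs to $X_\mu(r,U)$ exactly when the law of $(r,U,T)$ is layer monotone. These inequalities are linear in $T$ and pass to a.e.\ limits. So the set is a closed convex cone. By regularity, every layer monotone probability with marginal $(r,U)\#\mu$ is induced by a function of $(r,U)$. By Lemma~\ref{lem:uniq}, it is determined by its $y$-marginal. This proves injectivity.

For the rest we need to pass to limits. Let $\mathcal D$ be the set of atoms of $r\#\mu$. Embed the levels in the compact space $[0,1]\times\{0,1\}^{\mathcal D}$ by $s\mapsto(s,(\one_{s=a})_{a\in\mathcal D})$. Let $\pi_n$ have marginal $(r,U)\#\mu$, and $y$-marginals converging weakly to $\nu$. A subsequence converges weakly in this embedding to some $\pi$ with marginals $(r,U)\#\mu$ and $\nu$.

Take $k$ independent Skorokhod representations $z_i^n\to z_i$. A limit level in $\mathcal D$ is eventually attained exactly, and a limit level outside $\mathcal D$ a.s.\ differs from the other $k-1$. So the set of indices at the top level is eventually constant, and its gap to the other levels stays bounded below. Therefore, a.s.,
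\begin{equation}\label{eq:lim}
L_k(z^n)\to L_k(z),\qquad\sum_in^{\,s_i^n-\max_js_j^n}\ip{x_i^n}{y_i^n-y_{i+1}^n}\to L_k(z).
\end{equation}

For surjectivity we use the scaling of \citet{BK}. Given $\nu\in\W(\R^d)$, take a coupling of $(n^rU)\#\mu$ and $\nu$ with cyclically monotone support, and lift it by gluing to a probability $\pi_n$ on $Z$. The second limit in \eqref{eq:lim} shows that $\pi$ is layer monotone. So it is induced by some $T\in X_\mu(r,U)$ with law $\nu$.

Finally let $\nu_n\to\nu$ in $\W(\R^d)$, with representatives $T_n$ and $T=f(r,U)$. By the first limit and uniqueness, the law of $(r,U,T_n)$ converges to that of $(r,U,T)$. Approximating $f$ in probability by continuous functions gives $T_n\to T$ in probability. The second moments converge, so $T_n\to T$ in $L_2^\mu$. The pushforward itself is $1$-Lipschitz. \qed

\pf{Lemma~\ref{lem:trans}}
Call $\theta$ \emph{good} if $\ip\theta v\ne0$ a.e. By Fubini's theorem, almost every $\theta$ is good. For good $\theta$ let
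\[
R_\theta(\omega)=P\{\omega':\ip\theta{v(\omega,\omega')}>0\}.
\]
For $c\in(0,1)$, (C2) gives $\theta\one_A\in X$ with $P(A)=1-c$. By \eqref{eq:mono}, $\ip\theta v>0$ a.e.\ on $A\times A^c$. So $R_\theta\ge c$ on $A$ and $R_\theta\le c$ on $A^c$. As this holds for every $c$, $R_\theta$ is uniform on $[0,1]$ and $\theta\one_{R_\theta>c}\in X$. Moreover, $R_\theta(\omega)-R_\theta(\omega')$ a.e.\ has the sign of $\ip\theta{v(\omega,\omega')}$.

Now let $\theta\ne0$ be arbitrary and let $\eta$ be good. Then $\theta+t\eta$ is good for all but countably many $t$. As $t\to0^\pm$ through good values, dominated convergence gives $R_{\theta+t\eta}\to R^\pm$ a.e., and both limits are uniform. Since $X$ is closed, $\theta\one_{R^\pm>c}\in X$ for all $c$. By (C3), $R^+=R^-$.

For a.e.\ pair with $\ip\theta v=0$, the difference of $R^+$ is nonzero and has the sign of $\ip\eta v$, while the difference of $R^-$ has the opposite sign. So these pairs form a null set. \qed

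\pf{Proposition~\ref{prop:layers}}
For $d=1$ take $r=0$ and $U=R_1$ from the previous proof. Let $d\ge2$. Take an i.i.d.\ sequence $(\omega_i)$ with law $P$, and write $v_{ij}=v(\omega_i,\omega_j)$. Statements about this sequence hold almost surely.

\step{Step 1: general position.} Directions of disjoint pairs are not parallel. To see this, condition on $v_{34}$ and apply Lemma~\ref{lem:trans} to a vector orthogonal to it.

No triple is flat. If flatness had probability $p>0$, then by Cauchy--Schwarz the four triples $(i,j,5)$, with $i\in\{1,2\}$ and $j\in\{3,4\}$, would all be flat with probability at least $p^4$. On that event $v_{13}\parallel v_{15}\parallel v_{45}\parallel v_{24}$, which is excluded.

By (T1), parallel directions $v_{ij},v_{ik}$ are therefore equal. Also, \eqref{eq:twin}, which follows from Proposition~\ref{prop:real} in any dimension, applies whenever $v_{ab}=v_{ai}$.

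\step{Step 2: an order.} Write $\omega'\prec\omega$ if $v(\omega,\omega')$ is an atom of the law of $v(\omega,\cdot)$. In the sample, $j\prec i$ holds exactly when $v_{ij}=v_{ik}$ for some further index $k$, and then this holds for infinitely many $k$. We prove three properties.

The relation is asymmetric. If $1\prec2\prec1$, there are distinct new indices $k,l$ with $v_{1k}=v_{12}=-v_{2l}$, contradicting Step 1.

There is at most one atom. Otherwise there are distinct indices with $v_{01}=v_{02}\ne v_{03}=v_{04}$. By \eqref{eq:twin}, $v_{41}=v_{42}$ and $v_{13}=v_{14}$. So $v_{13}=v_{24}$, again contradicting Step 1.

If $1\prec0$ and $j\not\prec0$, then $1\prec j$. Indeed, choose a new index $2$ with $v_{02}=v_{01}$. Since $v_{0j}\ne v_{01}$, \eqref{eq:twin} gives $v_{j1}=v_{j2}$.

\step{Step 3: the levels.} Put $\Lambda(\omega)=\{\omega':\omega'\prec\omega\}$ and $r(\omega)=P(\Lambda(\omega))$. By the third property, for a.e.\ pair, $\omega'\not\prec\omega$ implies $\Lambda(\omega)\subset\Lambda(\omega')$ up to a null set. Together with asymmetry, this gives three facts a.e.: the two sets are nested, $r(\omega')<r(\omega)$ implies $\omega'\prec\omega$, and $\omega'\prec\omega$ implies $r(\omega')\le r(\omega)$.

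Ties have positive probability only at atoms $s$ of the law of $r$. On $\{r=s\}$, the sets $\Lambda(\omega)$ are nested and have equal measure, so they a.e.\ agree with one set $\Lambda_s$. Asymmetry gives $P(\Lambda_s\cap\{r=s\})=0$. Hence, a.e.,
\[
\omega'\prec\omega\iff r(\omega')<r(\omega).
\]
Where $r(\omega)>0$, let $\theta(\omega)$ be the unique atom of $v(\omega,\cdot)$. It is measurable, being the mean of $v(\omega,\cdot)$ over $\Lambda(\omega)$. Off the atoms of the law of $r$ we have $r>0$ a.e., and there we put $U=\theta$.

\step{Step 4: levels of positive mass.} Let $s$ be an atom. By Fubini's theorem we can choose typical points $a\in\{r=s\}$ and $b$, with $b\in\{r<s\}$ if $s>0$ and $b\in\{r=0\}$ if $s=0$. For a.e.\ $\omega,\omega'$ at level $s$, no two of the four points $a,b,\omega,\omega'$ lie strictly below a third. So no two directions with a common endpoint are parallel.

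A nonconstant realization of these four points is then injective: if two points coincided, every other point would coincide with them. Normalize it by $u_b=0$ and $u_a=v(a,b)$. The position of $\omega$ is the intersection of the lines through $u_a$ and $u_b$ with directions $v(\omega,a)$ and $v(\omega,b)$. It does not depend on $\omega'$; call it $U(\omega)$. Then $U(\omega)-U(\omega')$ is a positive multiple of $v(\omega,\omega')$. If $s>0$, $U(\omega)$ is also a positive multiple of $v(\omega,b)=\theta(\omega)$. \qed

\pf{Theorem~\ref{thm:main}}
If $(r,U)$ is regular, Proposition~\ref{prop:suff} gives (C1), (C2) and stability, and Lemma~\ref{lem:uniq} gives (C3). Conversely, let $X$ be stable and take $(r,U)$ from Proposition~\ref{prop:layers}.

\step{Step 1: $X\subset X_P(r,U)$.} For a.e.\ tuple $\omega$, put $u_i=U(\omega_i)$ at the top level and $u_i=0$ below it. By Proposition~\ref{prop:layers} this is a realization. By Remark~\ref{rmk:closed}, Lemma~\ref{lem:sample} and Proposition~\ref{prop:cyc}, the law of $(r,U,T)$ is layer monotone for every $T\in X$. Now apply Lemma~\ref{lem:pot}.

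\step{Step 2: every $T\in X$ is a function of $(r,U)$.} By Lemma~\ref{lem:trans}, on each atom level $U$ charges no affine hyperplane. On the union of the other levels, it charges no fixed hyperplane through the origin.

Let $T\in\Xf$ have values $y_1,\dots,y_k$. The potentials built in the proof of Lemma~\ref{lem:pot} are maxima of finitely many affine functions with slopes among the $y_j$, and these functions are linear off the atoms. So the potentials are differentiable at $U$ a.e., and $T=\nabla\phi_r(U)$. The claim extends to $X$ by density.

\step{Step 3: the pair is regular.} We adapt a perturbation argument of \citet{Gigli}. Suppose that some nested family has several subgradients at $(r,U)$ with positive probability. By measurable selection, it has two distinct bounded selections on a set of positive probability. Apply Lemma~\ref{lem:pot}(ii) to their equal mixture on that set. We may thus assume that the family $(\phi_s)$ is uniformly Lipschitz with $J=[0,1]$. It then has measurable selections $f_1,f_2$, defined everywhere, with $P(f_1(r,U)\ne f_2(r,U))>0$. Put
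\[
\rho_s=1+s+P(r<s),\qquad\psi_s(x)=\rho_s|x|+P(r=s)\sqrt{1+|x|^2}.
\]
Subgradients of $\psi_s$ have norm at most $\rho_s+P(r=s)$, which is less than $\rho_t$ for $t>s$. So $(\psi_s)$ is nested, and hence so is $\chi_s=\phi_s+\psi_s$.

Let $E$ be the set of $(s,x)$ with $x\ne0$, and with $|x|=1$ if $s$ is not an atom. It contains $(r,U)$ a.e. Take distinct $(s,x),(t,x')\in E$, and let $y\in\partial\chi_s(x)$ and $y'\in\partial\chi_t(x')$.
\begin{itemize}
\item If $s<t$, then $\ip{x'}{y'-y}>0$. The contribution of $\phi$ is nonnegative by nesting, and that of $\psi$ is positive by the norm bound.
\item If $s=t$, then $\ip{x'-x}{y'-y}>0$. At an atom $\psi_s$ is strictly convex, and at other levels $\nabla\psi_s(x)=\rho_sx$ on the unit sphere.
\end{itemize}
So the projection onto $y$ is injective on the graph of $\chi$ over $E$.

Let $\pi$ be the equal mixture of the laws of $(r,U,f_i(r,U)+\nabla\psi_r(U))$ for $i=1,2$. Its $y$-marginal has bounded support, so it is represented by some $T\in X$. By Step 1 and Lemma~\ref{lem:uniq}, $\pi$ is the law of $(r,U,T)$. But under $\pi$ the last coordinate is not a function of the first two. This contradicts Step 2.

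Finally, the pushforward is injective on $X_P(r,U)$ by Proposition~\ref{prop:suff}, and it already maps the subset $X$ onto $\W(\R^d)$. Hence $X=X_P(r,U)$. \qed

\pf{Corollary~\ref{cor:brenier}}
Take $(r,U)$ from the proof of Proposition~\ref{prop:layers}. The field $v$ is determined by \eqref{eq:mono}, so it is translation invariant. By Fubini's theorem, $v(x,x')=w(x-x')$ a.e. If $P(r>0)>0$, then $w$ is constant on a set of positive measure, contradicting Lemma~\ref{lem:trans}. So $r=0$.

The differences of $U$ and of $U(\cdot+a)$ have the same directions, and almost every triangle is nondegenerate. Hence $U(x+a)=\lambda(a)U(x)+b(a)$ for a.e.\ $x$, with $\lambda(a)>0$. These affine maps are uniquely determined and commute. If some $\lambda(a)\ne1$, they have a common fixed point. Then $U$ a.e.\ lies on a line through that point, which is impossible.

So $\lambda\equiv1$, and $b$ is measurable and additive, hence linear. Thus $U(x)=Ax+c$ a.e. The matrix $A$ is invertible because $U$ charges no hyperplane. The first claim now follows from $X=X_P(0,U)$.

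Under the second assumption, $w(h)=Ah/|Ah|$ satisfies $w(Oh)=Ow(h)$. Taking for $O$ the reflection in $h^\perp$ gives $Ah\parallel h$ for every $h$. So $A$ is a nonzero multiple of the identity. \qed

\pf{Corollary~\ref{cor:pair}}
Regularity, applied to the constant family $\phi_s=|\cdot|$, gives $U\ne0$ a.e. Applied to $|\ip\theta\cdot-c|$ with $J=\{s\}$, it shows that $U$ charges no hyperplane on an atom level.

(i) By $L_2\ge0$, the direction field of $X_P(r,U)$ equals $U(\omega)/|U(\omega)|$ when $r(\omega')<r(\omega)$. So the law of $v(\omega,\cdot)$ has an atom with positive probability. The field of $X_P(0,U')$ is the direction of $U'(\omega)-U'(\omega')$. It has no such atoms, since $U'$ charges no line.

(ii) If the law of $r$ has no atoms, the proof of Lemma~\ref{lem:pot}(ii) uses only $L_2$. If $s$ is an atom, let $\mu=P(\cdot\mid r=s,\ |U|\le R)$ for large $R$, and let $T=(-U_2,U_1,0,\dots,0)$ in coordinates. Then $L_2=0$. Up to sign, $L_3$ is twice the signed area of the triangle formed by the first two coordinates of three values of $U$. It is a.s.\ nonzero and changes sign when two points are exchanged. So $T\notin X_\mu(r,U)$. \qed

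\end{document}
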